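\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Norm}[1]{\big\| #1 \big\|}
\newcommand{\norm}[1]{\big\| #1 \big\|_2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Shrink}{Shrink}
\def\BR{\mathbb{R}}\def\eps{\varepsilon}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\C{\mathbf{C}}\def\D{\mathbf{D}}
\def\E{\mathbf{E}}\def\F{\mathbf{F}}\def\G{\mathbf{G}}\def\I{\mathbf{I}}
\def\M{\mathbf{M}}\def\P{\mathbf{P}}\def\Q{\mathbf{Q}}\def\R{\mathbf{R}}
\def\U{\mathbf{U}}\def\V{\mathbf{V}}\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}\def\mSigma{\mathbf{\Sigma}}
\def\va{\mathbf{a}}\def\vb{\mathbf{b}}\def\vu{\mathbf{u}}\def\vv{\mathbf{v}}
\def\vx{\mathbf{x}}\def\vy{\mathbf{y}}
\def\tX{\widetilde{\X}}\def\tY{\widetilde{\Y}}
\def\tU{\widetilde{\U}}\def\tV{\widetilde{\V}}\def\tSigma{\widetilde{\mSigma}}

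\title{Co-Occurring Directions via Cauchy--Schwarz:\\ Simpler Analysis for Dense and Sparse Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider approximate matrix multiplication (AMM) for data that can be read only once. Luo, Chen, Xie and Ye showed that co-occurring directions (COD) with sketch size $m$ approximates $\X^\top\Y$ within spectral error $(\|\X\|_F\|\Y\|_F-\|\X^\top\Y\|_k)/(m-k)$ for every $k<m$, where $\|\cdot\|_k$ is the sum of the $k$ largest singular values. We give a short proof of this theorem from first principles. Each pair of rows carries a nonnegative budget, its gap in a Cauchy--Schwarz inequality, and each shrinking step uses up at least $m-k$ times the error it causes. No property of the nuclear or Ky Fan norms is needed. The same lemma yields the error bound for the sparse variant of COD, and a volume comparison yields the space lower bound.
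\end{abstract}

\section{Introduction}

Many learning tasks on paired data, such as canonical correlation analysis and partial least squares, start from the product of two data matrices. When the samples arrive one at a time and neither the data nor the product fits in memory, the product has to be estimated from a small sketch.

The streaming approximate matrix multiplication (AMM) problem formalizes this task. The rows of $\X\in\BR^{n\times d_x}$ and $\Y\in\BR^{n\times d_y}$ are revealed in pairs. After a single pass, the algorithm must return matrices $\A$ and $\B$ with $O(m)$ rows such that $\A^\top\B$ is close to $\X^\top\Y$. The sketch size $m$ is small, and we assume $m\le\min(n,d_x,d_y)$ throughout.

For $\X=\Y$, \citet{liberty2013} introduced frequent directions (FD), a matrix version of the counting algorithm of \citet{misra1982}. \citet{ghashami2014} and \citet{ghashami2016} bounded its error by the tail of the spectrum. Later, \citet{liberty2022} found a very short proof of that bound, based on the positive semidefiniteness of covariance matrices.

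\citet{mroueh2017} extended FD to general products. Their algorithm, co-occurring directions (COD), has error at most $\|\X\|_F\|\Y\|_F/m$, and they left a sharper analysis open. \citet{luo2021} supplied it in their main theorem, which is Theorem~\ref{thm:dense} below, together with a space lower bound and a variant for sparse inputs. Their proof joins two estimates of Mroueh et al.\ to a third one derived from the variational formula for the Ky Fan norm. We know of no other proof. Related work on sparse matrices~\citep{wan2020} and sliding windows~\citep{xian2025,yao2025} gives guarantees of the form $\eps\|\X\|_F\|\Y\|_F$, without the Ky Fan term.

In this paper, we prove the theorem of Luo et al., for the same algorithm and with the same constant, from one inequality about one shrinking step. The idea is to bound the numerator of the error estimate from below by a sum of Cauchy--Schwarz gaps, one for each pair of rows, and to use that sum as a potential. The closest earlier argument is that of \citet{liberty2022}, and our potential reduces to his when $\X=\Y$.

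Section~\ref{sec:prelim} fixes the notation and reviews the algorithms and their earlier analyses. Section~\ref{sec:dense} contains the whole proof of the main theorem. Sections~\ref{sec:lower} and~\ref{sec:sparse} are supplements, which treat the space lower bound and the sparse variant. Section~\ref{sec:conclusion} concludes.

\section{Notations and Preliminaries}\label{sec:prelim}

We set up the notation and then recall FD and COD. The earlier analyses are described only for comparison, and our proofs do not rely on them.

\subsection{Notations}

The $j$-th rows of $\A,\B,\X,\Y$ are $\va_j^\top,\vb_j^\top,\vx_j^\top,\vy_j^\top$, so that $\A^\top\B=\sum_j\va_j\vb_j^\top$. We write $[\A;\C]$ for vertical stacking and $s_+=\max(s,0)$. The condensed singular value decomposition (SVD) of a matrix $\M$ of rank $r$ is $\U\mSigma\V^\top=\sum_{i=1}^r\sigma_i(\M)\vu_i\vv_i^\top$, where $\U$ and $\V$ have orthonormal columns and $\sigma_1(\M)\ge\dots\ge\sigma_r(\M)>0$. We set $\sigma_i(\M)=0$ for $i>r$. The symbol $\|\cdot\|_2$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\M\|_k=\sum_{i=1}^k\sigma_i(\M)$ the Ky Fan $k$-norm and $\|\M\|_*=\sum_i\sigma_i(\M)$ the nuclear norm. The letter $k$ always denotes an integer with $0\le k<m$.

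\subsection{Frequent Directions}

FD stores incoming rows in a buffer $\A$. Whenever the buffer is full, it lowers all squared singular values by the $m$-th one and truncates at zero. The result satisfies
\begin{align}\label{eq:FD}
\norm{\X^\top\X-\A^\top\A}\le\frac{1}{m-k}\sum_{i>k}\sigma_i^2(\X).
\end{align}
\citet{liberty2022} proves this by charging the error of each step to the trace that the step removes outside the top $k$ eigenvectors of $\X^\top\X$. The trace left in the sketch is nonnegative because $\A^\top\A$ is positive semidefinite. A general product $\A^\top\B$ need not even be square, so it calls for a different quantity.

\subsection{Sketching Algorithms for AMM}

COD applies the shrinking operation to the product of two buffers. Let $\A$ and $\B$ have the same number of rows, let $\A^\top\B=\U\mSigma\V^\top=\sum_i\sigma_i\vu_i\vv_i^\top$ be a condensed SVD, and put $\delta=\sigma_m$. We define $\Shrink(\A,\B)$ as the pair $(\A',\B')$ with rows given by
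\begin{align}\label{eq:shrink}
\va_i'=\sqrt{(\sigma_i-\delta)_+}\;\vu_i
\qquad\text{and}\qquad
\vb_i'=\sqrt{(\sigma_i-\delta)_+}\;\vv_i,
\end{align}
padded with zero rows as needed. Fewer than $m$ of these rows are nonzero. Algorithm~\ref{alg:COD} gives the full procedure.

\begin{algorithm}[ht]
\caption{Co-Occurring Directions~\citep{mroueh2017}}\label{alg:COD}
\begin{algorithmic}[1]
\STATE $\A\gets\mathbf{0}_{2m\times d_x}$,\quad $\B\gets\mathbf{0}_{2m\times d_y}$
\FOR{$t=1,\dots,n$}
\STATE choose $j$ with $\va_j=\mathbf{0}$ and $\vb_j=\mathbf{0}$, and set $(\va_j,\vb_j)\gets(\vx_t,\vy_t)$
\STATE \textbf{if} no such index remains \textbf{then} $(\A,\B)\gets\Shrink(\A,\B)$
\ENDFOR
\STATE \textbf{return} $\A$ and $\B$
\end{algorithmic}
\end{algorithm}

The usual implementation obtains the SVD of $\A^\top\B$ from QR factorizations $\A^\top=\Q_x\R_x$ and $\B^\top=\Q_y\R_y$ and an SVD of $\R_x\R_y^\top$. This matters only for the running time.

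The analysis of \citet[Lemmas 3 and 4]{luo2021} introduces the sum $\Delta$ of all thresholds $\delta$ and proves three estimates about the whole run:
\begin{gather*}
\norm{\X^\top\Y-\A^\top\B}\le\Delta,\qquad
\Norm{\A^\top\B}_*\le\Norm{\X}_F\Norm{\Y}_F-m\Delta,\\
\Norm{\X^\top\Y}_*-\Norm{\A^\top\B}_*\le\sum_{i>k}\sigma_i(\X^\top\Y)+k\Delta.
\end{gather*}
The first two come from \citet{mroueh2017}, and the second needs the triangle inequality for the nuclear norm. The third uses the expression of the Ky Fan norm as a maximum of traces. The last two are then combined and solved for $\Delta$.

\section{Simpler Analysis for COD}\label{sec:dense}

Let $\P$ and $\Q$ be matrices with $d_x$ and $d_y$ rows and the same number, possibly zero, of orthonormal columns. We define the \emph{gap} of a pair $(\A,\B)$ as
\begin{align}\label{eq:gap}
\Phi_{\P,\Q}(\A,\B)
=\sum_j\Big(\|\va_j\|_2\|\vb_j\|_2-\big\langle\P^\top\va_j,\Q^\top\vb_j\big\rangle\Big)
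=\sum_j\|\va_j\|_2\|\vb_j\|_2-\tr\big(\P^\top\A^\top\B\Q\big).
\end{align}
The maps $\P^\top$ and $\Q^\top$ do not increase lengths, so the gap is nonnegative by the Cauchy--Schwarz inequality. The following lemma says that a shrinking step pays for its error out of the gap.

\begin{lem}\label{lem:shrink}
Let $\P$ and $\Q$ have $k$ orthonormal columns each, and write $\Phi=\Phi_{\P,\Q}$. If $(\A',\B')=\Shrink(\A,\B)$, then
\begin{align*}
(m-k)\norm{\A^\top\B-\A'^\top\B'}\le\Phi(\A,\B)-\Phi(\A',\B').
\end{align*}
\end{lem}
\begin{proof}
By (\ref{eq:shrink}), the matrix $\E=\A^\top\B-\A'^\top\B'=\sum_i\min(\sigma_i,\delta)\vu_i\vv_i^\top$ has spectral norm $\delta$. Hence each of the $k$ diagonal entries of $\P^\top\E\Q$ is at most $\delta$. Also, $\Phi_{\U,\V}(\A,\B)\ge0$ reads $\sum_j\|\va_j\|_2\|\vb_j\|_2\ge\sum_i\sigma_i$. Therefore
\begin{align*}
\Phi(\A,\B)-\Phi(\A',\B')
&=\sum_j\|\va_j\|_2\|\vb_j\|_2-\sum_i(\sigma_i-\delta)_+-\tr\big(\P^\top\E\Q\big)\\
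&\ge\sum_i\min(\sigma_i,\delta)-k\delta\;\ge\;(m-k)\delta,
\end{align*}
where the last step uses $\sigma_1\ge\dots\ge\sigma_m=\delta$.
\end{proof}

The gap is a sum over rows, so insertions need no estimate, and the main theorem follows at once.

\begin{thm}[{\citealp[Theorem 1]{luo2021}}]\label{thm:dense}
For every $k<m$, the matrices returned by Algorithm~\ref{alg:COD} satisfy
\begin{align*}
\norm{\X^\top\Y-\A^\top\B}\le\frac{1}{m-k}\Big(\Norm{\X}_F\Norm{\Y}_F-\Norm{\X^\top\Y}_k\Big).
\end{align*}
\end{thm}
\begin{proof}
Take $\Phi$ as in Lemma~\ref{lem:shrink}, let $\M$ be the sum of $\vx_t\vy_t^\top$ over the rows read so far, and follow the quantity
\begin{align*}
\Psi=(m-k)\norm{\M-\A^\top\B}+\Phi(\A,\B),
\end{align*}
which starts at zero. The $t$-th insertion leaves $\M-\A^\top\B$ unchanged, so it raises $\Psi$ by exactly the $t$-th summand of $\Phi(\X,\Y)$. A shrinking step does not raise $\Psi$, by Lemma~\ref{lem:shrink} and the triangle inequality. Thus $\Psi\le\Phi(\X,\Y)$ at the end, and $\Phi(\A,\B)\ge0$ gives
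\begin{align}\label{eq:main}
(m-k)\norm{\X^\top\Y-\A^\top\B}\le\Phi(\X,\Y).
\end{align}
Now let $\P$ and $\Q$ consist of the first $k$ left and right singular vectors in a full SVD of $\X^\top\Y$. By (\ref{eq:gap}) and Cauchy--Schwarz,
\begin{align}\label{eq:budget}
\Phi(\X,\Y)=\sum_{t=1}^n\|\vx_t\|_2\|\vy_t\|_2-\Norm{\X^\top\Y}_k\le\Norm{\X}_F\Norm{\Y}_F-\Norm{\X^\top\Y}_k,
\end{align}
which proves the theorem.
\end{proof}

The proof uses only the SVD that defines the algorithm, Cauchy--Schwarz and the triangle inequality for the spectral norm. It never compares the singular values of a sum with those of its terms beyond the largest one, and it does not need to know that $\|\cdot\|_k$ or $\|\cdot\|_*$ is a norm.

Several ingredients are inherited. The count $\sum_i\min(\sigma_i,\delta)\ge m\delta$ appears in \citet{mroueh2017}. The bound $\sum_i\sigma_i\le\sum_j\|\va_j\|_2\|\vb_j\|_2$ is a standard fact, which here is a special case of the nonnegativity of the gap. Testing against the top singular vectors of the exact matrix is done by \citet{ghashami2014} and \citet{luo2021}. What we add is the potential (\ref{eq:gap}), which lets one local inequality replace the three global estimates.

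When $\X=\Y$ we may take $\P=\Q$, and the gap of a row becomes $\|\vx_t\|_2^2-\|\P^\top\vx_t\|_2^2$. This is its squared distance from the top $k$-dimensional eigenspace, so we recover (\ref{eq:FD}) and the charging scheme of \citet{liberty2022}.

Finally, the proof of (\ref{eq:main}) works for every choice of $\P$ and $\Q$, and it does not depend on when the shrinking steps occur. Moreover, when sketches of disjoint parts of the input are stacked, the value of $\Psi$ for the stack is at most the sum of the values for the parts. Hence Theorem~\ref{thm:dense} also holds when sketches are computed separately and merged, by stacking and shrinking, in any order. \citet{mroueh2017} noted this property for their bound, which is the case $k=0$.

\section{Space Lower Bounds Analysis}\label{sec:lower}

\citet[Theorem 2]{luo2021} show that the accuracy in Theorem~\ref{thm:dense} requires $\Omega(m(d_x+d_y))$ bits. They use a packing of subspaces due to \citet{kapralov2013}. If the input ranges over a whole norm ball instead, the textbook volume bound for coverings is enough, and it gives an explicit constant.

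\begin{thm}\label{thm:lower}
Let $m\ge2$. Suppose that a deterministic algorithm meets the bound of Theorem~\ref{thm:dense} with $k=0$ on every input, and that its output is determined by $s$ bits of memory. Then
\begin{align*}
s\ge\lfloor m/2\rfloor\max(d_x,d_y)\ge m(d_x+d_y)/6.
\end{align*}
\end{thm}
\begin{proof}
By symmetry we may assume $d_y\ge d_x$. Put $\ell=\lfloor m/2\rfloor$ and let $\mathcal{K}$ be the unit ball of the spectral norm in $\BR^{\ell\times d_y}$. Let $\X$ have the identity $\I_\ell$ in its upper left corner and zeros elsewhere, and let $\Y=[\G;\mathbf{0}]$ with $\G\in\mathcal{K}$. The first $\ell$ rows of $\X^\top\Y$ form $\G$, and $\|\X\|_F\|\Y\|_F\le\ell$. So the first $\ell$ rows of $\A^\top\B$ lie within spectral distance $\ell/m\le1/2$ of $\G$. There are at most $2^s$ outputs, so $2^s$ translates of $\frac12\mathcal{K}$ cover $\mathcal{K}$. Comparing volumes gives $2^s\cdot2^{-\ell d_y}\ge1$. The second inequality follows from $\ell\ge m/3$.
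\end{proof}

\section{Sparse Co-Occurring Directions}\label{sec:sparse}

We now apply the gap to sparse co-occurring directions (SCOD), in the version of \citet{luo2021}.

\subsection{The Algorithm}

SCOD cuts the stream into blocks $(\X_i,\Y_i)$, $i=1,\dots,T$. For each product $\M_i=\X_i^\top\Y_i$, the subspace power method supplies a matrix $\Z_i$ with at most $m$ orthonormal columns. The algorithm computes an SVD $\Z_i^\top\M_i=\tU\tSigma\tV^\top$ and sets
\begin{align*}
\tX_i=\tSigma^{1/2}\tU^\top\Z_i^\top,\qquad
\tY_i=\tSigma^{1/2}\tV^\top,\qquad
(\A,\B)\gets\Shrink\big([\A;\tX_i],[\B;\tY_i]\big).
\end{align*}
The compression error of the block is $\F_i=\M_i-\tX_i^\top\tY_i=\M_i-\Z_i\Z_i^\top\M_i$. Luo et al.\ choose the numbers of power iterations so that, with any prescribed probability below one,
\begin{align}\label{eq:SPM}
\norm{\F_i}\le(1+\eps)\,\sigma_{m+1}(\M_i)\qquad\text{for all }i.
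\end{align}
This is the usual guarantee of the power method~\citep{woodruff2014,musco2015}. We do not reprove it, and take it as a hypothesis in this section.

\subsection{Analysis of Error Bound}

The gap of a block controls both its compression error and its gap after compression.

\begin{lem}\label{lem:compress}
Let $\Phi$ be as in Lemma~\ref{lem:shrink}. If (\ref{eq:SPM}) holds, then every block satisfies
\begin{align*}
\norm{\F_i}\le\frac{1+\eps}{m-k}\,\Phi(\X_i,\Y_i)
\qquad\text{and}\qquad
\Phi(\tX_i,\tY_i)\le\Phi(\X_i,\Y_i)+k\norm{\F_i}.
\end{align*}
\end{lem}
\begin{proof}
Shrinking $(\X_i,\Y_i)$ would cause an error of exactly $\sigma_m(\M_i)$, so Lemma~\ref{lem:shrink} gives $(m-k)\sigma_m(\M_i)\le\Phi(\X_i,\Y_i)$. With (\ref{eq:SPM}), this proves the first claim.

For the second, we compare the two terms on the right of (\ref{eq:gap}). The products of the row norms of $(\tX_i,\tY_i)$ add up to $\tr\tSigma=\tr\big((\Z_i\tU)^\top\M_i\tV\big)$. This is at most the corresponding sum for $(\X_i,\Y_i)$, because $\Phi_{\Z_i\tU,\tV}(\X_i,\Y_i)\ge0$. The trace terms differ by $\tr(\P^\top\F_i\Q)$, which is at most $k\|\F_i\|_2$ in absolute value.
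\end{proof}

Summing over the blocks gives the bound of \citet[Theorem 3]{luo2021}.

\begin{thm}\label{thm:sparse}
Whenever (\ref{eq:SPM}) holds, the output of SCOD satisfies, for every $k<m$,
\begin{align*}
\norm{\X^\top\Y-\A^\top\B}\le\left(\frac{2+\eps}{m-k}+\frac{(1+\eps)k}{(m-k)^2}\right)\Big(\Norm{\X}_F\Norm{\Y}_F-\Norm{\X^\top\Y}_k\Big).
\end{align*}
\end{thm}
\begin{proof}
Choose $\P$ and $\Q$ as in (\ref{eq:budget}). The sketch is built from the rows of $\C=[\tX_1;\dots;\tX_T]$ and $\D=[\tY_1;\dots;\tY_T]$ by insertions and shrinking steps, so (\ref{eq:main}) applies with $(\C,\D)$ in place of $(\X,\Y)$. Since $\X^\top\Y-\C^\top\D=\sum_i\F_i$ and the gap is additive over blocks, Lemma~\ref{lem:compress} gives
\begin{align*}
\norm{\X^\top\Y-\A^\top\B}
&\le\frac{\Phi(\C,\D)}{m-k}+\sum_i\norm{\F_i}
\le\frac{\Phi(\X,\Y)}{m-k}+\Big(1+\frac{k}{m-k}\Big)\sum_i\norm{\F_i}\\
&\le\left(\frac{2+\eps}{m-k}+\frac{(1+\eps)k}{(m-k)^2}\right)\Phi(\X,\Y).
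\end{align*}
It remains to apply (\ref{eq:budget}).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved the sharp error bound for COD by charging each shrinking step to a sum of Cauchy--Schwarz gaps. In the symmetric case, the argument becomes the short analysis of FD. The potential is additive over rows, so it also handles merged sketches and the sparse variant. Separately, we derived the space lower bound from a volume comparison.

A natural next question is whether the same potential gives bounds with a Ky Fan term for the sliding-window versions of COD~\citep{xian2025,yao2025}.

\end{document}
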